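# On the universality of $k$-body gates equivariant under any permutation group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant quantum neural networks are built from gates that commute with a symmetry group, and in practice these gates come from few-body interactions. For the symmetric group on $n$ qubits, such networks are universal only if some interactions involve at least $n-1$ qubits. We treat every group $G$ that permutes $n$ qudits, and bound the required bodyness in terms of the site symmetry $s$, the largest number of group elements fixing one site. Gates of bodyness $O(\log^2 2s)$ are always semi-universal, and with one ancilla they implement every equivariant unitary. For crystal symmetries this is a constant, whatever the size of the crystal. Without ancillas, seven-body gates are universal for every free action, including translations in any dimension, and $6\log_2|G|$-body gates are universal for every nontrivial $G$. Logarithmic growth in $s$ and in $|G|$ is unavoidable. In particular, there are bounded-degree graphs for which even semi-universality requires gates of bodyness $\Omega(n)$.

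## I. Introduction

Geometric quantum machine learning builds the symmetry of a task into the model that learns it [1,2]. Often the symmetry moves the subsystems around: one may shift a signal, rotate an image or relabel the vertices of a graph. The matching model is an equivariant quantum neural network (QNN), in which an interaction and all its images under the group share one parameter. Hardware supplies only few-body interactions, so one would like to know how many bodies are needed to reach every unitary that the symmetry allows.

Much is known when the group acts on each site separately. Marvian showed that continuous symmetries of this kind prevent few-body gates from being universal [3]. Later work found conditions for semi-universality, that is, universality up to phases between the symmetry sectors [4,5].

For groups that permute the sites, the known results concern particular families. Kazi, Larocca and Cerezo proved that two-body $S_n$-equivariant qubit gates are semi-universal, while universality requires bodyness $2\lfloor n/2\rfloor$ [6]. D'Alessandro studied the qudit version [7]. For translations, Kraus, Wolf and Cirac ruled out universality of short-range spin interactions [8] (see also [9,10]). Gargiulo *et al.* found graphs on which global Ising controls have symmetries that do not come from automorphisms [11]. In a different circuit model, which allows ancillas, universality holds for products of symmetric groups [12]. Ref. [6] ends by asking when few-bodyness forces extra linear or quadratic symmetries, which would cost much more than a few phases.

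Here we give an answer that applies to all permutation groups and all local dimensions. No such obstruction survives once the bodyness exceeds a polylogarithm of the order of the site stabilizers. Neither the number of qudits nor the order of the group enters this bound. We then recover the missing phases for free actions at constant bodyness, and for all groups at bodyness logarithmic in $|G|$. Finally, we construct graphs for which extra linear symmetries persist up to linear bodyness.

## II. Results

### A. Background: equivariant QNNs and their Lie algebras

Let $\mathcal H=(\mathbb C^d)^{\otimes n}$ with $d\ge2$, and let a subgroup $G\subseteq S_n$ act on $\mathcal H$ by the operators $R(g)$ that permute the tensor factors. Write $G_i$ for the stabilizer of site $i$, and set
$$s=\max_i|G_i|,\qquad m=\lfloor\log_2 s\rfloor .$$
The action is *free* if $s=1$. The equivariant operators, those commuting with every $R(g)$, form an algebra
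$$\mathcal A\cong\bigoplus_\lambda \mathbb 1_{d_\lambda}\otimes \mathrm{End}(\mathbb C^{m_\lambda}),$$
with one summand, or *sector*, for each irreducible representation $\lambda$ occurring in $\mathcal H$.

Put $\tau(O)=\sum_{g\in G}R(g)OR(g)^\dagger$. The $k$-body equivariant generators are
$$\mathcal G_k=\{\tau(h): h=h^\dagger\text{ acts on at most }k\text{ sites}\}.$$
As in Ref. [6], the $k$ sites may be any distance apart. A QNN is a finite product of gates $e^{-i\theta H}$ with $H\in\mathcal G_k$ and $\theta\in\mathbb R$. These products form exactly the connected group of the dynamical Lie algebra $\mathfrak g_k=\langle i\mathcal G_k\rangle_{\rm Lie}$ [13].

**Definition 1.** The set $\mathcal G_k$ is *semi-universal* if $\mathfrak g_k\supseteq\bigoplus_\lambda\mathbb 1_{d_\lambda}\otimes\mathfrak{su}(m_\lambda)$. It is *universal* if $\mathfrak g_k=\bigoplus_\lambda\mathbb 1_{d_\lambda}\otimes\mathfrak u(m_\lambda)$.

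### B. Main results

**Theorem 1.** *For every $n$, $d$ and $G\subseteq S_n$, the set $\mathcal G_k$ is semi-universal whenever*
$$k\ \ge\ 13\,(\lfloor\log_2 s\rfloor+1)^2 .$$
*For the same $k$, if one adds a single ancilla qubit fixed by $G$, then $k$-body equivariant gates implement every equivariant unitary on $\mathcal H$ exactly and return the ancilla to its initial state.*

Consider a finite periodic crystal with its space group. Translations fix no site, so each site stabilizer has order at most that of the point group. Thus $s\le48$ in up to three dimensions, and one constant bodyness serves all such crystals, of every size.

The proofs are in the Supplemental Material, and we describe the main steps here. The *weight* of a basis state $|x\rangle$, $x\in\{0,\dots,d-1\}^n$, is its number of nonzero letters. Let $P_w$ project onto weight $w$. At small weight, few-body gates give direct control. What could stop this control from spreading upward is a state whose weight no generator can lower.

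**Definition 2.** A nonzero vector $\psi$ of weight $w$ is *$(k,t)$-dark* if $P_bH\psi=0$ for all $H\in\mathcal G_k$ and all $b$ with $w-t\le b<w$.

**Proposition 1.** *Let $v\ge0$ and $t\ge1$ be integers, and let $k\ge\max\{2,2v+t\}$. If every $(k,t)$-dark vector has weight at most $v$, then $\mathcal G_k$ is semi-universal. If also $k\ge 2v+t+1$, the ancilla statement of Theorem 1 holds.*

Most of the work goes into showing that dark vectors have small weight.

**Proposition 2.**

*(a) If $k\ge13(m+1)^2$, every $(k,3)$-dark vector has weight at most $2m+3$.*

*(b) If $s=1$ and $k\ge7$, every $(k,3)$-dark vector has weight at most $2$.*

*(c) If $k\ge\lfloor\log_2|G|\rfloor+1$, every $(k,1)$-dark vector has weight at most $\log_2|G|$.*

To lower a string $x$ to a string $y$ without destructive interference, a generator should single out $y$ among its images under $G$. This calls for a low-degree polynomial in the letters, and for some $y$ no such polynomial exists. We show, however, that when two strings differ by the erasure of one letter, at least one of them admits a polynomial of degree $O(\log^2 2s)$. The proof combines a rank estimate with a linear version of Kneser's addition theorem [14].

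The phases between sectors are governed by the projections of the generators onto the center of $\mathcal A$ [8,15]. This is the obstruction that Ref. [6] found for $S_n$. The next result limits how long it can last.

**Proposition 3.** *Let $C\neq0$ be a linear combination of the $R(g)$, $g\in G$. Then $\mathrm{Tr}[CO]\ne0$ for some operator $O$ acting on (a) at most five sites, if $G$ acts freely; (b) at most $6\log_2|G|$ sites, in general.*

This gives two universality theorems that need no ancilla.

**Theorem 2.** *If $G$ acts freely, then $\mathcal G_7$ is universal.*

In particular, translation-invariant seven-body Hamiltonians generate every translation-invariant unitary on a periodic lattice of any size and dimension. On a ring of even length $n$, Ref. [8] shows that a universal set must contain interactions of range $n/2$. So the range has to grow with the system, but the bodyness does not.

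**Theorem 3.** *Let $G$ be nontrivial. Then $\mathcal G_k$ is semi-universal for $k\ge2\lfloor\log_2|G|\rfloor+1$, and universal for $k\ge6\log_2|G|$.*

The last theorem shows that both bounds in Theorem 3 are asymptotically within a factor of two of the best possible. It also shows that the dependence on $s$ in Theorem 1 cannot be better than logarithmic.

**Theorem 4.** *Let $d\ge2$ and $r\ge3$.*

*(a) For some group of order $2^{r-1}$, semi-universality requires $k\ge r=\log_2|G|+1$.*

*(b) For some group of order $2^{r+1}$, universality requires $k\ge3r=3\log_2|G|-3$.*

*(c) There is a connected graph with $n=2r+d(8r+3)$ vertices and degrees at most $5d$, whose automorphism group $G$ has order $2^r(d!)^{8r+3}$, such that semi-universality requires $k\ge r$.*

In (c), the two-body Ising interaction on the edges already breaks every permutation outside $G$. The obstruction is a linear symmetry that is not a permutation, and it is shared by all equivariant generators of bodyness below $r$.

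## III. Discussion

For $S_n$, universality requires interactions among almost all the qubits [6]. Our results show that nothing comparable happens for groups of subexponential order. They also show that extra linear or quadratic symmetries can defeat semi-universality at large bodyness only if some site has a large stabilizer. Theorem 4(c) shows that this does happen, even on sparse graphs. In designing an equivariant QNN, it is therefore not enough to check that the generators have the correct permutation symmetries.

Our bounds concern reachability and say nothing about circuit depth. They are worst-case bounds, and a particular group can do much better, as the two-body semi-universality of $S_n$ shows. We have not optimized the constants. It remains open whether the square in Theorem 1 can be removed, and whether bounded $s>1$ allows universality at bounded bodyness without the ancilla.

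---

# Supplemental Material

Note A fixes notation and proves two standard combinatorial lemmas. Notes B, C and D prove Propositions 1, 2 and 3. Note E deduces Theorems 1–3, and Note F proves Theorem 4.

## Supplementary Note A: Notation and preliminaries

We work with the complex Lie algebra $\mathcal L=\mathfrak g_k+i\mathfrak g_k$. It is closed under adjoints, and its skew-Hermitian part is $\mathfrak g_k$. It contains $\tau(O)$ whenever $O$ is a sum of operators on at most $k$ sites, Hermitian or not. Semi-universality means $\mathcal L\supseteq[\mathcal A,\mathcal A]=\bigoplus_\lambda\mathbb 1\otimes\mathfrak{sl}(m_\lambda)$, and universality means $\mathcal L=\mathcal A$.

For a string $x$, let $\operatorname{supp}x$ be the set of sites with nonzero letters, and let $|x|$ be its size. The group acts by $(gx)_{gi}=x_i$, so $R(g)|x\rangle=|gx\rangle$. We write $Gx$ for the orbit of $x$, $G_x$ for its stabilizer, and $\psi(x)=\langle x|\psi\rangle$. For $T\subseteq\operatorname{supp}x$, the string $x\setminus T$ is obtained by setting the letters in $T$ to zero. We write $p\preceq x$ if $p=x\setminus T$ for some $T$.

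Each string $p$ defines a *monomial* $z^p$ of degree $|p|$, with $z^p(x)=1$ if $p\preceq x$ and $z^p(x)=0$ otherwise. The monomials span all functions on strings. Let $V_r$ be the span of those of degree at most $r$. It is $G$-invariant, and $V_rV_{r'}\subseteq V_{r+r'}$. Here a product of function spaces means the span of the pointwise products.

The *isolation degree* $\iota(y)$ is the least $r$ such that some $f\in V_r$ equals $1$ at $y$ and $0$ on the rest of $Gy$.

The first lemma is the usual standard-monomial argument (see [16]).

**Lemma 1.** *The functions on any nonempty set $Y$ of strings have a basis of monomials of degree at most $\log_2|Y|$. Consequently $\iota(0)=0$, and for $y\neq0$,*
$$\iota(y)\le\lfloor\log_2|G|\rfloor,\qquad \iota(y)\le1+\lfloor\log_2(s|y|)\rfloor .\tag{1}$$

*Proof.* Give each pair (site, nonzero letter) its own power of two as a cost, and let the cost of a monomial be the sum over its letters. Go through the monomials in order of increasing cost, and keep those whose restriction to $Y$ is not spanned by cheaper ones. This yields a basis, of size $|Y|$.

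Suppose $p'=p\setminus T$ and $z^{p'}$ is discarded. Multiply its expression in cheaper monomials by the part of $z^p$ on $T$. Each resulting term is zero or cheaper than $z^p$, so $z^p$ is discarded too. Hence all $2^{|p|}$ divisors of a kept monomial $z^p$ are kept, and $2^{|p|}\le|Y|$.

Taking $Y=Gy$ gives the first bound in (1). For the second, fix $i\in\operatorname{supp}y$. At most $s|y|$ elements $g$ satisfy $g^{-1}i\in\operatorname{supp}y$, so at most $s|y|$ strings of $Gy$ have the letter $y_i$ at site $i$. Isolate $y$ among these, and multiply by the degree-one monomial that tests this letter. ∎

The second lemma is the null-design argument of Frankl and Pach [17]. We use it in much the way Müller uses inclusion–exclusion in edge reconstruction [18].

**Lemma 2.** *Let $\varphi$ be a function on strings of weight $w$ such that $\sum_{x'\succeq y}\varphi(x')=0$ for every $y$ of weight $w-1$. Suppose $\varphi(x)\ne0$. Then for every $A\subseteq\operatorname{supp}x$ there is an $x'$ with $\varphi(x')\ne0$ and $\{i\in\operatorname{supp}x:x'_i=x_i\}=A$.*

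*Proof.* For $p\preceq x$ let $\mu(p)=\sum_{x'\succeq p}\varphi(x')$. Summing the hypothesis over all $y\succeq p$ gives $(w-|p|)\mu(p)=0$. So $\mu(p)=0$ for $p\ne x$, while $\mu(x)=\varphi(x)$. By inclusion–exclusion, the sum of $\varphi(x')$ over the strings with agreement set exactly $A$ is $(-1)^{w-|A|}\varphi(x)\ne0$. ∎

## Supplementary Note B: Proof of Proposition 1

Both statements are immediate if $n<k$, so assume $n\ge k$. In particular $n>2v$. Put $\mathcal A_{ab}=P_a\mathcal AP_b$.

**Lemma 3.** *Let $k\ge2$ and $a\ne b$. Then $P_a\mathcal LP_b\subseteq\mathcal L$. If $a+b\le k$, then $\mathcal A_{ab}\subseteq\mathcal L$.*

*Proof.* The weight operator $W=\sum_wwP_w$ is an equivariant sum of one-site terms, so $W,W^2\in\mathcal L$. The commuting maps $[W,\cdot\,]$ and $[W^2,\cdot\,]$ preserve $\mathcal L$ and act on $\mathcal A_{ab}$ as the scalars $a-b$ and $a^2-b^2$. When $a\ne b$, these two numbers determine $(a,b)$. The projection onto $\mathcal A_{ab}$ is therefore a polynomial in the two maps, which proves the first claim.

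The space $\mathcal A_{ab}$ is spanned by the operators $\tau(|x\rangle\langle y|)$ with $|x|=a$ and $|y|=b$. Let $S=\operatorname{supp}x\cup\operatorname{supp}y$, and let $O$ act as $|x\rangle\langle y|$ on $S$ and as the identity elsewhere. Then $|S|\le a+b$ and $\tau(|x\rangle\langle y|)=P_a\tau(O)P_b$. ∎

**All off-diagonal blocks lie in $\mathcal L$.** Fix $w>v$. There is no dark vector of weight $w$, so finitely many operators
$$E_\alpha=P_{b_\alpha}H_\alpha P_w,\qquad H_\alpha\in\mathcal G_k,\quad w-t\le b_\alpha<w,$$
have no common kernel on the weight-$w$ space. They lie in $\mathcal L$ by Lemma 3. The operator $K=\sum_\alpha E_\alpha^\dagger E_\alpha$ is invertible in $\mathcal A_{ww}$, and
$$P_w=\sum_\alpha K^{-1}E_\alpha^\dagger E_\alpha=\sum_\alpha E_\alpha^\dagger E_\alpha K^{-1}.\tag{2}$$

We show that $\mathcal A_{ab}\subseteq\mathcal L$ for all $a\ne b$, by induction on $a+b$. By taking adjoints we may assume $a>b$. Let $M\in\mathcal A_{ab}$.

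- If $b>v$, apply (2) with $w=b$. Since $E_\alpha M=0$, we get $M=\sum_\alpha[MK^{-1}E_\alpha^\dagger,E_\alpha]$. The first entry of each commutator is in $\mathcal A_{ab_\alpha}$ with $b_\alpha<b<a$, so it lies in $\mathcal L$ by induction.
- If $b\le v$ and $a>v+t$, apply (2) with $w=a$. Since $ME_\alpha^\dagger=0$, we get $M=\sum_\alpha[E_\alpha^\dagger,E_\alpha K^{-1}M]$. The second entry is in $\mathcal A_{b_\alpha b}$ with $b<b_\alpha<a$, so it lies in $\mathcal L$ by induction.
- Otherwise $a+b\le2v+t\le k$, and Lemma 3 applies.

**Every sector contains two different weights.** Suppose all vectors of some sector had the same weight $w$. They would be dark, so $w\le v$. The sector is invariant under the equivariant unitary that adds $1$ modulo $d$ to every letter. This unitary sends strings of weight $w$ to strings of weight at least $n-w$. Hence $n\le2w\le2v$, a contradiction.

Now choose a basis of weight vectors in $\mathbb C^{m_\lambda}$. We have shown that $\mathcal L$ contains every matrix unit joining two different weights, acting as zero on all other sectors. At least two weights occur, so these units generate $\mathfrak{sl}(m_\lambda)$. This proves semi-universality.

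**The ancilla.** The equivariant algebra becomes $\mathcal A\otimes\mathrm{End}(\mathbb C^2)$. Let the weight count only the original sites. The second claim of Lemma 3 now needs $a+b+1\le k$, and the rest of the argument is unchanged, with the same operators $E_\alpha$. We obtain $\bigoplus_\lambda\mathbb 1\otimes\mathfrak{sl}(2m_\lambda)$, which contains $H\otimes Z$ for every $H\in\mathcal A$. Every equivariant unitary is $e^{-iH}$ for a Hermitian $H\in\mathcal A$, and $e^{-iH\otimes Z}|\psi\rangle|0\rangle=(e^{-iH}|\psi\rangle)|0\rangle$. This use of an ancilla to supply phases follows Ref. [3]. ∎

## Supplementary Note C: Proof of Proposition 2

We first turn a small isolation degree into a linear constraint on dark vectors.

**Lemma 4.** *Let $\psi$ be $(k,t)$-dark of weight $w$. Let $|x|=w$ and $y=x\setminus T$, with $1\le|T|\le t$. If $|T|+\iota(y)\le k$, then*
$$\sum_{g\in G_y}\psi(gx)=0 .$$

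*Proof.* Let $f\in V_{\iota(y)}$ isolate $y$, and regard $f$ as a diagonal operator. Let $\sigma=\bigotimes_{i\in T}|0\rangle\langle x_i|$, so that $\langle y|\sigma=\langle x|$. The operator $f\sigma$ is a sum of terms on at most $k$ sites. Therefore
$$0=\langle y|\tau(f\sigma)|\psi\rangle=\sum_{g\in G}f(g^{-1}y)\,\langle g^{-1}y|\sigma R(g)^\dagger|\psi\rangle=\sum_{g\in G_y}\psi(gx).\qquad∎$$

**Lemma 5.** *Suppose there is a $(k,t)$-dark vector of weight $w\ge1$, and $\iota(y)\le k-1$ for all $y$ of weight $w-1$. Then $2^w\le|G|$ and $2^{w-1}\le sw$.*

*Proof.* Call the vector $\psi$. Choose $x$ with $\psi(x)\ne0$, and let $\varphi$ equal $\psi$ on $Gx$ and zero elsewhere. For $|y|=w-1$, the set $\{x'\in Gx:x'\succeq y\}$ is a union of $G_y$-orbits, and $\psi$ sums to zero on each of them by Lemma 4. So Lemma 2 applies to $\varphi$, and gives $2^w$ distinct strings in $Gx$. Of these, $2^{w-1}$ agree with $x$ at a given site of $\operatorname{supp}x$. At most $sw$ strings of $Gx$ are nonzero at that site. ∎

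Part (c) of the proposition follows from Lemma 5 and the first bound in (1).

For parts (a) and (b) we need isolation degrees that depend on neither $|G|$ nor $w$. We use the following form of Kneser's theorem, due to Mirandola and Zémor [14, Theorem 3.3]. If $Y$ is a finite set and $U,U'\subseteq\mathbb C^Y$ are nonzero subspaces, then
$$\dim UU'\ge\dim U+\dim U'-\dim\mathrm{St}(UU'),\qquad \mathrm{St}(X)=\{f\in\mathbb C^Y:fX\subseteq X\}.\tag{3}$$

**Lemma 6.** *Let $Y=Gy$ and $r\ge1$. If $\dim(V_r|_Y)\ge|Y|/\kappa$ for some $\kappa\ge1$, then $\iota(y)\le(\lceil2\kappa\rceil-1)\,r$.*

*Proof.* The space $U=V_r|_Y$ is $G$-invariant, contains the constants and separates points. Suppose $U^{j+1}\ne\mathbb C^Y$, where $j\ge1$, and let $\mathcal S=\mathrm{St}(U^{j+1})$. This is a $G$-invariant unital subalgebra, and it is proper because $\mathcal S\subseteq U^{j+1}$. Hence $\mathcal S$ consists of the functions constant on the blocks of a $G$-invariant partition of $Y$. By transitivity all blocks have the same size, which is at least two.

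The space $U\mathcal S$ is the direct sum of the restrictions of $U$ to the blocks. Each restriction has dimension at least two, so $\dim U\mathcal S\ge2\dim\mathcal S$. Applying (3) to $U^{j+1}=U^j\,(U\mathcal S)$ gives
$$\dim U^{j+1}\ge\dim U^j+\tfrac12\dim U\mathcal S\ge\dim U^j+\tfrac12\dim U .$$
It follows that $U^j\ne\mathbb C^Y$ implies $|Y|>\dim U^j\ge(j+1)|Y|/(2\kappa)$. So $U^j=\mathbb C^Y$ for $j=\lceil2\kappa\rceil-1$. Finally, $U^j\subseteq V_{jr}|_Y$. ∎

The next lemma is the key step.

**Lemma 7.** *Let $a\in\operatorname{supp}y'$ and $y=y'\setminus\{a\}$. Then*
$$\min\{\iota(y),\iota(y')\}\le11(m+1)^2-(m+1).$$
*If $s=1$, the minimum is at most $3$.*

*Proof.* Let $\alpha=y'_a$, and let $\mathcal E=\{(gy,gy'):g\in G\}$. The two strings of a pair $(u,u')\in\mathcal E$ differ at exactly one site, which we call its *root*. There $u$ has the letter $0$ and $u'$ has the letter $\alpha$. Let $\mathcal E_j$ be the set of pairs with root $j$. It has at most $s$ elements, and each of them is determined by $u$.

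By Lemma 1 we can choose $|\mathcal E_j|$ monomials $z^p$ of degree at most $m$ such that the functions $(u,u')\mapsto z^p(u)$ form a basis on $\mathcal E_j$. None of them involves site $j$, since $u_j=0$ throughout $\mathcal E_j$. Altogether this gives $|\mathcal E|$ labels $(j,p)$.

Form a random set $J$ by including each site independently with probability $1/(m+1)$. Say that $(j,p)$ *survives* if $j\in J$ and $J\cap\operatorname{supp}p=\emptyset$. If $m=0$, every label survives. Otherwise each survives with probability at least
$$\frac1{m+1}\Big(\frac m{m+1}\Big)^m\ge\frac1{e(m+1)} .$$
Fix a set $J$ for which at least $|\mathcal E|/(e(m+1))$ labels survive.

For a surviving label, let $f\in V_{m+1}$ be $z^p$ times the monomial testing for the letter $\alpha$ at site $j$. Define a function on $\mathcal E$ by
$$F_{j,p}(u,u')=f(u')-f(u).$$
On $\mathcal E_j$ it equals $z^p(u)$. On $\mathcal E_{j'}$ with $j'\in J\setminus\{j\}$ it vanishes, because $f$ does not depend on site $j'$. Hence the functions $F_{j,p}$ are linearly independent.

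Each $F_{j,p}$ is the difference of a function pulled back from $V_{m+1}|_{Gy'}$ and one pulled back from $V_{m+1}|_{Gy}$. Therefore
$$\dim(V_{m+1}|_{Gy})+\dim(V_{m+1}|_{Gy'})\ge\frac{|\mathcal E|}{e(m+1)} .$$
Both orbits have size at most $|\mathcal E|$. So Lemma 6 applies to one of them with $r=m+1$ and $\kappa=2e(m+1)$, and $4e<11$ gives the bound. If $s=1$, all labels survive, and we may take $r=1$ and $\kappa=2$. ∎

To get $\psi(x)=0$ from Lemma 4, we must erase letters without creating new symmetries. Call $T\subseteq\operatorname{supp}x$ *safe* if $G_{x\setminus T}\subseteq G_x$.

**Lemma 8.** *If $|x|=w\ge64s$, there are safe sets $T\subset T'$ with $|T|=2$ and $|T'|=3$.*

*Proof.* Let $X=\operatorname{supp}x$ and fix $o\in X$. We count the unsafe sets $T\subseteq X\setminus\{o\}$ of size $q\in\{2,3\}$. Each has a witness $g\in G_{x\setminus T}\setminus G_x$. The witness permutes $X\setminus T$, so $go\in X$. This leaves at most $sw$ possible witnesses in total.

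Let $\Delta(g)=\{i\in X:x_{gi}\ne x_i\}$. This set is nonempty because $gx\ne x$, and it lies in $T$ because $g$ fixes $x\setminus T$. If $c\in T\setminus\Delta(g)$, then $gc\in X$. Since $g$ permutes $X\setminus T$, it follows that $gc\in T$.

Given $g$, list $T$ by starting with the least element of $\Delta(g)$, continuing with $q-2$ further sites, and ending with a site $c$. There are at most $w^{q-2}$ choices for the middle of the list. The last site $c$ satisfies one of the following:

- it is another element of $\Delta(g)$, which allows at most two choices;
- $g$ maps it to an earlier entry, which allows at most two choices;
- $g$ fixes it.

The number of pairs $(g,c)\in G\times X$ with $gc=c$ is at most $sw$. So there are at most $w^{q-2}(4sw+sw)=5sw^{q-1}$ unsafe sets of size $q$.

Choose a uniformly random triple $T'\subseteq X\setminus\{o\}$ and a uniformly random pair $T\subset T'$. Since $w\ge64$, the probability that either is unsafe is at most
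$$\frac{5sw}{\binom{w-1}2}+\frac{5sw^2}{\binom{w-1}3}\le\frac{40sw^2}{(w-3)^3}<\frac{47s}w<1.\qquad∎$$

**Proof of parts (a) and (b).** Let $\psi$ be $(k,3)$-dark of weight $w\ge1$, and choose $x$ with $\psi(x)\ne0$.

Suppose first that $w\ge64s$, and take $T\subset T'$ from Lemma 8. The strings $x\setminus T$ and $x\setminus T'$ differ by one erasure. By Lemma 7 one of them, say $y$, has $\iota(y)\le k-3$, under the hypothesis of either (a) or (b). Since $G_y\subseteq G_x$, Lemma 4 gives $|G_y|\,\psi(x)=0$, a contradiction.

So $w<64s$. By (1), every $y$ of weight $w-1$ has $\iota(y)\le2m+8$, and $\iota(y)\le6$ if $s=1$. In both cases $\iota(y)\le k-1$, and Lemma 5 gives $2^{w-1}/w\le s$. For $s=1$ this forces $w\le2$. In general $s<2^{m+1}$, while $2^{w-1}/w$ is nondecreasing in $w$ and is at least $2^{m+1}$ at $w=2m+4$. Hence $w\le2m+3$. ∎

## Supplementary Note D: Proof of Proposition 3

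Both parts use one trace formula. Let $S$ be a set of sites, let $x,y$ be strings on $S$, and for each $l\notin S$ let $A_l$ be a diagonal one-site operator with entries $A_l(\alpha)$. Given a permutation $g$ and $i\in S$, let $i^+$ be the first of $gi,g^2i,\dots$ that lies in $S$. Let $\rho_i$ be the *run* of sites strictly between $i$ and $i^+$ along the cycle. In the computational basis, a string contributes to the trace only if letters are copied along the cycles of $g$. This gives
$$\mathrm{Tr}\Big[R(g)\Big(|y\rangle\langle x|_S\otimes\bigotimes_{l\notin S}A_l\Big)\Big]=\prod_{i\in S}\Big(\delta_{x_{i^+},\,y_i}\prod_{l\in\rho_i}A_l(y_i)\Big)\prod_{Q}\Big(\sum_{\alpha=0}^{d-1}\prod_{l\in Q}A_l(\alpha)\Big),\tag{4}$$
where $Q$ ranges over the cycles of $g$ that miss $S$. Taking every $A_l=\mathbb 1$ shows that the marginal of $R(g)$ on $S$ is the permutation operator of $i\mapsto i^+$, times a factor $d$ for each such cycle.

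### Part (a)

Write $C=\sum_gc_gR(g)$, and suppose that $\mathrm{Tr}[CO]=0$ for every $O$ on at most five sites. Among the elements with $c_g\ne0$, choose $g_0$ of largest order $\ell$. Since $\mathrm{Tr}\,C=0$, the operator $C$ is not a multiple of the identity, so $\ell\ge2$.

Fix a site $i$ and a generator $h$ of $\langle g_0\rangle$. Put
$$O_h=|1\rangle\langle0|_i\otimes|0\rangle\langle1|_{hi},\qquad W_1=\sum_{l\ne i,hi}|1\rangle\langle1|_l,\qquad F_h(\varepsilon)=\mathrm{Tr}\big[CO_he^{\varepsilon W_1}\big].$$
The operator $O_hW_1^r$ is a sum of terms on at most $r+2$ sites, so $F_h(\varepsilon)=O(\varepsilon^4)$.

By (4), an element $g$ with $c_g\neq0$ contributes to $F_h$ only if $hi=g^ui$ for some $u$. The action is free, so then $h=g^u$. Maximality of $\ell$ gives $\langle g\rangle=\langle g_0\rangle$. Thus $u$ is a unit modulo $\ell$, $g=h^{1/u}$, and all cycles of $g$ have length $\ell$. Formula (4) now yields
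$$F_h(\varepsilon)=e^{-\varepsilon}\,(d-1+e^{\varepsilon\ell})^{n/\ell-1}\sum_{u}c_{h^{1/u}}\,e^{\varepsilon u},$$
where $u$ runs over the integers in $[1,\ell-1]$ coprime to $\ell$. The prefactor is nonzero at $\varepsilon=0$. Writing $h=g_0^a$ and $\gamma(b)=c_{g_0^b}$, we obtain
$$\sum_u\gamma(a/u)\,f(u)=0$$
for every unit $a$ modulo $\ell$ and every polynomial $f$ of degree at most three. Multiply by a Dirichlet character $\chi(a)$ modulo $\ell$ and sum over $a$:
$$\Big(\sum_b\gamma(b)\chi(b)\Big)\Big(\sum_u\chi(u)f(u)\Big)=0.\tag{5}$$

Choose $r\in\{2,3\}$ with $\chi(-1)=(-1)^r$, and take $f(u)=B_r(u/\ell)$, where $B_r$ is the Bernoulli polynomial. Let $\chi^*$ be the primitive character inducing $\chi$. We use two classical facts about Dirichlet $L$-functions [19]. First,
$$\ell^{r-1}\sum_u\chi(u)B_r(u/\ell)=-r\,L(1-r,\chi^*)\prod_{p\mid\ell,\ p\text{ prime}}\big(1-\chi^*(p)\,p^{r-1}\big).$$
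Second, $L(1-r,\chi^*)\ne0$ when $r\ge2$ and $\chi^*(-1)=(-1)^r$. The factors in the product are nonzero because $p^{r-1}>1$.

So the second factor in (5) is nonzero, and the first vanishes for every $\chi$. By Fourier inversion $\gamma=0$ on the units, contradicting $\gamma(1)=c_{g_0}\ne0$. ∎

### Part (b)

We show that any nonzero combination $C$ of at most $N$ permutation operators has a nonzero marginal on at most $6\log_2N$ sites. If $\mathrm{Tr}\,C\ne0$, the empty set works. Otherwise replace $C$ by its marginal on a smallest set where that marginal is nonzero. By (4) this is again a combination of at most $N$ permutation operators. We may therefore assume that the partial trace of $C$ over each single site vanishes, and we must prove $n\le6\log_2N$.

Choose $y$ of least weight $w$ with $\varphi=C|y\rangle\ne0$, and choose $x$ with $\varphi(x)\neq0$. The operator $\Lambda=\sum_i\sum_{\alpha\ne0}|0\rangle\langle\alpha|_i$ commutes with all permutations and lowers the weight. Hence $\Lambda\varphi=C\Lambda|y\rangle=0$, which is the hypothesis of Lemma 2. The vector $\varphi$ has at most $N$ nonzero entries, so $2^w\le N$. Thus $S=\operatorname{supp}x\cup\operatorname{supp}y$ satisfies $|S|\le2\log_2N$.

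For $l\notin S$ take $A_l=|0\rangle\langle0|-\eta_l\mathbb 1$. The single-site partial traces of $C$ vanish, so for all real numbers $\eta_l$,
$$\mathrm{Tr}\Big[C\Big(|y\rangle\langle x|_S\otimes\bigotimes_{l\notin S}A_l\Big)\Big]=\langle x|C|y\rangle\ne0.\tag{6}$$
Choose the $\eta_l$ independently, equal to $0$, $1$ and $1/d$ with probabilities $q$, $q$ and $1-2q$, where $q=1/\sqrt6$. Put $\theta=2q=\sqrt{2/3}$.

For a given permutation, the runs and cycles in (4) partition the complement of $S$. A run contributes $\prod(1-\eta_l)$ or $\prod(-\eta_l)$. A cycle contributes $\prod(1-\eta_l)+(d-1)\prod(-\eta_l)$. A piece with $j$ sites gives a nonzero factor with probability at most $\theta^j$:

- For a run, the probability is $(1-q)^j\le\theta^j$.
- A cycle with $j=1$ gives zero when $\eta_l=1/d$, so the probability is $2q=\theta$.
- A longer cycle gives zero if both $0$ and $1$ occur among its $\eta_l$. The probability is thus at most $1-2q^2=\theta^2$ for $j=2$, and at most $2(1-q)^j\le\theta^j$ for $j\ge3$.

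By independence, each permutation contributes to (6) with probability at most $\theta^{n-|S|}$. Some permutation contributes for every choice of the $\eta_l$, so $N\theta^{n-|S|}\ge1$. Therefore
$$n\le2\log_2N+\frac{2\log_2N}{\log_2(3/2)}\le6\log_2N.\qquad∎$$

## Supplementary Note E: Proof of Theorems 1, 2 and 3

For Theorem 1, combine Proposition 2(a) with Proposition 1, taking $v=2m+3$ and $t=3$. The hypothesis holds because $2v+t+1=4m+10\le13(m+1)^2$.

In the same way, Proposition 2(b) with $v=2$ and $t=3$ shows that $\mathcal G_7$ is semi-universal for free actions. Proposition 2(c) with $v=\lfloor\log_2|G|\rfloor$ and $t=1$ gives the first claim of Theorem 3. This claim also covers $k\ge6\log_2|G|$, since $|G|\ge2$.

It remains to obtain the phases. Suppose $[\mathcal A,\mathcal A]\subseteq\mathcal L\ne\mathcal A$. The trace form on $\mathcal A$ is nondegenerate, so some nonzero $C\in\mathcal A$ has $\mathrm{Tr}[CM]=0$ for all $M\in\mathcal L$. Being orthogonal to all commutators, $C$ commutes with $\mathcal A$. By the double commutant theorem it is a linear combination of the $R(g)$. For every $O$ on at most $k$ sites we have $|G|\,\mathrm{Tr}[CO]=\mathrm{Tr}[C\tau(O)]=0$. This contradicts Proposition 3(a) in the setting of Theorem 2, and Proposition 3(b) when $k\ge6\log_2|G|$. ∎

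## Supplementary Note F: Proof of Theorem 4

### Part (a)

Take $r$ disjoint pairs of sites, and let $G$ consist of the permutations that swap the two sites in an even number of pairs. An operator $O$ on fewer than $r$ sites misses some pair, and so commutes with the swap of that pair. Hence $\tau(O)$ is invariant under all $2^r$ combinations of swaps. For $k<r$, all of $\mathcal L$ therefore commutes with the swap $\Sigma$ of the first pair.

Let $x$ have the letters $1,0$ on each pair. The operator $\tau(|x\rangle\langle0\cdots0|)$ squares to zero. It is thus traceless in every sector and belongs to $[\mathcal A,\mathcal A]$. It does not commute with $\Sigma$, because $\Sigma$ maps $Gx$ to a disjoint orbit. ∎

### Part (b)

Let $g_1,\dots,g_r$ be disjoint four-cycles, and let $G=\langle g_1^2,\dots,g_r^2,\ g_1g_2\cdots g_r\rangle$. This is an Abelian group of order $2^{r+1}$ that contains every product $g_1^{\pm1}\cdots g_r^{\pm1}$. Hence
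$$C=\prod_{i=1}^r\big(R(g_i)-R(g_i^{-1})\big)$$
is a nonzero central element of $\mathcal A$.

By (4), a four-cycle and its inverse have the same marginals on at most two sites. So $\mathrm{Tr}[CO]=0$ unless $O$ acts on at least three sites of every cycle. For $k<3r$, the functional $\mathrm{Tr}[C\,\cdot\,]$ vanishes on the generators and on all commutators in $\mathcal A$, hence on $\mathcal L$. It does not vanish on $C^\dagger\in\mathcal A$. ∎

### Part (c)

We enforce the parity condition of part (a) with the gadgets of Cai, Fürer and Immerman [20], and then hide the gadgets in antisymmetric states. Antisymmetric states also appear in the examples of Ref. [11].

**The base graph $\Gamma_0$.** For $i=1,\dots,r$ take pairs of vertices $D_i=\{D_i^0,D_i^1\}$ and $E_i=\{E_i^0,E_i^1\}$, and put $E_0=E_r$. For each $i$ and each $(\alpha,\beta,\gamma)\in\mathbb F_2^3$ with $\alpha+\beta+\gamma=0$, add a gadget vertex adjacent to $E_{i-1}^\alpha$, $E_i^\beta$ and $D_i^\gamma$. Finally add a path $p_0,\dots,p_{2r+2}$. Join $p_{2i-1}$ to both vertices of $D_i$, and $p_{2i}$ to both vertices of $E_i$.

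The path consists exactly of the vertices of degree $1$, $2$ or $4$, and the other vertices have degree $3$ or $5$. No automorphism reverses the path, since $p_1$ and $p_{2r+1}$ have different degrees. So every automorphism fixes the path pointwise and preserves each $D_i$ and $E_i$.

Let $e_i,f_i\in\mathbb F_2$ record whether $E_i$ and $D_i$ are swapped. These swaps extend to an automorphism exactly when $f_i=e_{i-1}+e_i$ for all $i$, and the extension is unique. Thus $\Gamma_0$ has $2^r$ automorphisms, and on $D=\bigcup_iD_i$ they induce the group of part (a). Each nontrivial automorphism swaps some $E_i$ and also moves gadget vertices, so none is a transposition. Hence no two vertices of $\Gamma_0$ have the same neighborhood.

**The graph $\Gamma$.** Replace each of the $8r+3$ vertices outside $D$ by $d$ mutually nonadjacent copies, and join two vertices whenever their originals were adjacent. The result is connected and has the stated size and degree bound. Two of its vertices have the same neighborhood exactly when they are copies of one vertex. So each element of $G=\mathrm{Aut}(\Gamma)$ induces an automorphism of $\Gamma_0$. Every automorphism of $\Gamma_0$ arises in this way, and the kernel is $S_d^{\,8r+3}$. This gives the stated order.

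**The extra symmetry.** Let $|\phi\rangle$ be the tensor product, over the sets of copies, of the totally antisymmetric state of $d$ qudits. Every element of $G$ maps $|\phi\rangle$ to $\pm|\phi\rangle$. The projector $\Pi=\mathbb 1_D\otimes|\phi\rangle\langle\phi|$ is a product of antisymmetrizers. It therefore lies in the span of the $R(g)$ and commutes with $\mathcal A$.

Write $R_D$ for the action of $G$ on the qudits in $D$. If $O$ acts on at most $k$ sites, so does the operator $\tilde O=\langle\phi|O|\phi\rangle$ on $D$, and
$$\tau(O)\,\Pi=\Big(\sum_{g\in G}R_D(g)\,\tilde O\,R_D(g)^\dagger\Big)\otimes|\phi\rangle\langle\phi| .$$
For $k<r$, part (a) shows that the sum in parentheses commutes with $\Sigma$. Hence $\Sigma\otimes|\phi\rangle\langle\phi|$ commutes with all of $\mathcal L$.

With $x$ as in part (a), the operator $\tau\big(|x\rangle\langle0\cdots0|_D\otimes|\phi\rangle\langle\phi|\big)$ squares to zero, so it lies in $[\mathcal A,\mathcal A]$. It does not commute with $\Sigma\otimes|\phi\rangle\langle\phi|$. Thus $\mathcal G_k$ is not semi-universal for $k<r$. ∎
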